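\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}[.]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Noise Accelerates the Semismooth Newton Method for Inverse Integration with Sparsity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The undamped semismooth Newton method for $\ell^1$-regularized inverse integration, or equivalently for one-dimensional total variation denoising, is considered. Indices can enter and leave its active set repeatedly and with either sign. For $N$ samples of an arbitrary signal of bounded variation with Gaussian noise of standard deviation $\sigma$, the method is shown to reach the exact minimizer within $(N/\sigma^2)^{1/3}N^{o(1)}$ steps with high probability. A lower bound of order $(N/\sigma^2)^{1/3}$ is proved for solutions made of plateaus. Without noise, the same solutions require at least a constant times $N$ steps.
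\end{abstract}

\section{Introduction}

This article concerns the problem
\begin{equation}\label{eq:main}
\text{Minimize}\quad \frac12\norm{Ku-f}_2^2+w\sum_{k=1}^N|u_k|\quad\text{over }u\in\R^N .
\end{equation}
Here $(Ku)_i=\frac1N\sum_{k\le i}u_k$ is discrete integration and $w>0$ is fixed. The data are $f=Ku^\dagger+\sigma\xi$, where $\xi$ has independent standard normal entries.

Problem \eqref{eq:main} is the first test case for the semismooth Newton method of Griesse and Lorenz \cite{GL}. They proved local superlinear convergence in $\ell^2$ and expected the method to scale well with $N$. They also noticed that it became faster, in terms of steps, on worse data: in \cite[Table~2]{GL} the count falls from 11 to 5 as the noise grows. We ask whether noise really helps this method, and by how much.

Let $T$ be the number of steps needed to reach the exact minimizer, and put
\[
\mu=\min\{N,(N/\sigma^2)^{1/3}\}.
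\]
We prove that
\begin{equation}\label{eq:law}
c\,\mu\ \le\ T\ \le\ \mu\,\exp\bigl(C\sqrt{\log N\log\log N}\bigr)
\end{equation}
with probability close to one when $1/N\le\sigma\ll\sqrt N$. The upper bound (Theorem~\ref{thm:upper}) is the main result. It holds whenever $Ku^\dagger$ and $Ku^0$ have bounded variation, where $u^0$ is the initial value. No assumption is made on signs or sparsity, and $u^0$ need not be close to the minimizer. The lower bound (Theorem~\ref{thm:lower}) holds for $u^0=0$ and every $u^\dagger$ made of separated plateaus, provided $w$ is below an explicit threshold. Thus noise of fixed variance lowers the count from at least $cN$ to $N^{1/3+o(1)}$, but does not make it independent of $N$.

Earlier global results need either one-sided constraints or a modified method. For one-sided constraints and M-matrices the iterates are monotone \cite{HIK}. For isotonic regression this means that blocks only merge after the first step \cite{HC}. For the total variation penalty, Han and Curtis \cite{HC} obtain convergence by a safeguard, and they observe that it was not needed in their tests. For two obstacles, a nested iteration is analyzed in \cite{BMZ}. General $\ell^1$ problems have been treated by filters \cite{MU}, by damping \cite{HR}, and by continuation under incoherence conditions \cite{SNAP}. We know of no published bound for the unmodified method on \eqref{eq:main} that is sublinear in $N$.

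The closest work on iteration counts is that of Papadopoulos and Hinterm\"uller \cite{PH}. They show for obstacle problems that nodes leave the obstacle layer by layer, so that the count doubles with each mesh refinement. Our lower bound combines this mechanism with the cube root law for the number of vertices of a convex minorant, which is known in statistics \cite{MW,Gr}. Our upper bound is a smoothed analysis in the sense of \cite{ST}. Its difficulty is that the $\ell^1$ penalty produces two obstacles. Peeling at one of them creates new active indices at the other, and these have to be removed in turn. We control this feedback by a quantity that increases along the iteration, and by an induction over scales.

Section~\ref{sec:opt} rewrites the iteration in terms of a string in a tube and lists the properties of the noise that we use. The upper bound is proved in Section~\ref{sec:ssn} and the lower bound in Section~\ref{sec:plateaus}. The appendix contains the probabilistic estimates.

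\subsection*{Notation}
We fix $V\ge\max\{1,w\}$. The letters $c,C$ denote positive constants depending only on $w$ and $V$, and $N$ is assumed to be large in terms of $w$ and $V$. Integers are called \emph{sites}, and intervals of sites are written like real intervals. We set $\lambda=Nw$ and $\Delta X_j=X_{j+1}-2X_j+X_{j-1}$. The \emph{vertices} of the greatest convex minorant of a function on an interval of sites are its two end points and the sites where its slope changes.

\section{Optimality Conditions and Strings}\label{sec:opt}

Given $\gamma>0$ and $u^n$, the method of \cite{GL} forms $z=u^n+\gamma K^*(f-Ku^n)$ and determines $u^{n+1}$ from
\begin{equation}\label{eq:ssn}
\begin{aligned}
u^{n+1}_k&=0&&\text{if }|z_k|\le\gamma w,\\
[K^*(f-Ku^{n+1})]_k&=w\sgn z_k&&\text{if }|z_k|>\gamma w.
\end{aligned}
\end{equation}
The unique minimizer $\bar u$ of \eqref{eq:main} is a fixed point, and $T=\inf\{n:u^n=\bar u\}$. We assume throughout that
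\begin{equation}\label{eq:standing}
\norm{u^\dagger}_1\le VN,\qquad \norm{u^0}_1\le VN,\qquad \gamma\ge N^2 .
\end{equation}
The first condition says that $Ku^\dagger$, starting from zero, has total variation at most $V$. The experiments in \cite[Tables~1--3]{GL} use $\gamma=2N^2$.

We pass to the coordinates of the taut string method \cite{MvdG,DK}.

\begin{definition}
The \emph{string} of $x\in\R^N$ is given by $X_j=-\sum_{i>j}x_i$ for $0\le j\le N$, and is extended to $\Z$ by $X_{-1-j}=X_j$ and $X_{2N-j}=-X_j$. The strings of $f$, $Ku^\dagger$, $Ku^n$ and $K\bar u$ are denoted by $F$, $F^\dagger$, $X^n$ and $\bar X$. The \emph{walls} are $U=F+\lambda$ and $L=F-\lambda$.
\end{definition}

Strings have period $4N+2$. If $X$ is the string of $Ku$, then
\begin{equation}\label{eq:dict}
u_{j+1}=N\Delta X_j,\qquad [K^*(f-Ku)]_{j+1}=(X_j-F_j)/N\qquad(0\le j<N).
\end{equation}
Let $s^{n+1}_j=\sgn z_{j+1}$ if $|z_{j+1}|>\gamma w$, and $s^{n+1}_j=0$ otherwise. Put $s^{n+1}_N=0$ and extend $s^{n+1}$ by the same reflections. Put $\bar s=\sgn\Delta\bar X$. The optimality condition for \eqref{eq:main} gives $L\le\bar X\le U$. Moreover, the pairs $(X,s)=(\bar X,\bar s)$ and $(X^n,s^n)$, $n\ge1$, all satisfy
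\[
X_j=F_j+\lambda s_j\quad\text{if }s_j\ne0,\qquad \Delta X_j=0\quad\text{if }s_j=0 .
\]
We call $j$ an \emph{upper knot}, a \emph{lower knot} or \emph{free} if $s_j=1$, $-1$ or $0$, respectively. An \emph{edge} is the interval between two consecutive knots. The index $n$ is called \emph{time}. Each statement about the upper wall has a mirror image for the lower wall, which we use without comment.

The following lemma shows that opposite knots stay far apart. We set $r=\lfloor\lambda/(64V)\rfloor$, so that $cN\le r\le N/64$.

\begin{lemma}\label{lem:rule}
Suppose that
\begin{equation}\tag{E1}
\norm{F-F^\dagger}_\infty\le\lambda/16 .
\end{equation}
Then $X=F$, $X=\bar X$ and all $X=X^n$ satisfy
\begin{gather}
|X_i-X_j|\le V|i-j|+\lambda/8\quad\text{for all }i,j,\label{eq:lip}\\
|(X-F)_i-(X-F)_j|\le\lambda/2\quad\text{if }|i-j|\le8r.\label{eq:sep}
\end{gather}
For $n\ge1$, a site $j$ is an upper knot at time $n+1$ if and only if, at time $n$, it is an upper knot with $\Delta X^n_j>0$ or it is free with $X^n_j>U_j$.
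\end{lemma}

\begin{proof}
The strings $F^\dagger$ and $X^0$ are $V$-Lipschitz, so \eqref{eq:lip} holds for $F$ and $X^0$. Estimate \eqref{eq:sep} follows from \eqref{eq:lip}. If $X^n$ satisfies \eqref{eq:lip}, then $|u^n_k|\le2N(V+\lambda/8)\le2\gamma w$. Hence no knot changes its sign in the next step, and \eqref{eq:ssn} and \eqref{eq:dict} give the stated rule.

We proceed by induction. Let $X=X^{n+1}$ or $X=\bar X$, and suppose that the maximum of $X_i-X_j-V(j-i)$ over $i\le j$ is positive. Take a maximizing pair with $j-i$ minimal. Then $\Delta X_i<0<\Delta X_j$, so both sites are knots. If $s_i\le s_j$, which is always the case for $\bar X$, then $X_i-X_j\le F_i-F_j$. Otherwise $i$ is upper and $j$ is lower. For $n\ge1$ the rule then gives $X_i-X_j\le X^n_i-X^n_j$. For $n=0$ we have $N|u^0_k|/\gamma\le V$, and so $X_i-X_j\le X_i^0-X_j^0+2V$. In every case the maximum is at most $\lambda/8$.
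\end{proof}

We record three consequences of the rule for $n\ge1$:
\begin{itemize}
\item[(N1)] $X^n_j\ge U_j=X^{n+1}_j$ if $j$ is an upper knot at time $n+1$;
\item[(N2)] $X^n_j\le U_j$ at all other sites;
\item[(N3)] $s^n_j\,\Delta X^n_j\le0$ if $j$ is free at time $n+1$.
\end{itemize}

Until the end of Section~\ref{sec:ssn} let $1/N\le\sigma\le\sqrt N$, and put $\ell_0=\min\{r,\lceil(\sigma N)^{2/3}\rceil\}$. Then
\begin{equation}\label{eq:scales}
N/\ell_0\le C\mu,\qquad \sqrt{\ell_0}/\sigma\le2\mu .
\end{equation}
Divide $[0,N-1]$ greedily into intervals of at most $\ell_0$ sites, within each of which the increments of $F^\dagger$ differ by at most $\sigma/\sqrt{\ell_0}$. By \eqref{eq:standing} there are at most $1+N/\ell_0+V\sqrt{\ell_0}/\sigma\le C\mu$ of them. These intervals, the singleton $\{N\}$ and all their reflections are called \emph{cells}. Within a cell the noise dominates the signal.

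\begin{proposition}\label{prop:noise}
There is an integer $H\le C\log N$ such that, with probability at least $1-2\exp(-w^2\mu^3/512)-C/N$, property {\rm(E1)} and the following hold.
\begin{itemize}
\item[\rm(E2)] On every subinterval of a cell, the convex minorants of $F$ and of $-F$ have at most $H$ vertices.
\item[\rm(E3)] Let $J$ be a subinterval of a cell, let $\chi$ be affine with $\chi\le F$ on $J$, and let $1\le\ell\le\ell_0$. Then $\{j\in J:F_j-\chi(j)\le\sigma\sqrt\ell\}$ can be covered by $H$ intervals of length $\ell$. The same holds for $-F$.
\item[\rm(E4)] At its knots, $\bar X$ satisfies $|\Delta\bar X_j|\ge N^{-6}$. At all other sites its distance from both walls is at least $N^{-6}/2$.
\end{itemize}
\end{proposition}

The proof is given in the appendix.

\section{Complexity of the Semismooth Newton Method}\label{sec:ssn}

In this section we assume (E1)--(E4), and all arguments are deterministic. The central step is to show that a part of the string which rises above a line, and is not held up by the lower wall, nearly disappears within $\mu N^{o(1)}$ steps. This implies that the range of all future iterates shrinks by a fixed factor in the same time.

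\subsection{A monotone quantity}
With sums taken over one period, define for $n\ge1$
\[
W_n=\sum_j s^n_j\,\Delta X^n_j,\qquad g_n=W_{n+1}-W_n .
\]
Up to a constant factor, $W_n$ is the $\ell^1$ penalty of $u^n$ evaluated with the predicted signs. The next lemma says that the string can rise next to an upper knot only if $W_n$ increases.

\begin{lemma}\label{lem:W}
Let $n\ge1$. Then $g_n\ge0$, and the following hold.
\begin{itemize}
\item[\rm(a)] If $j$ lies on an edge of $X^{n+1}$ which has an upper knot $p$ as an end point, then $X^{n+1}_j\le\min\{X^n_j,U_j\}+g_n|j-p|$.
\item[\rm(b)] If $X^{n+1}>U$ somewhere on such an edge, then the edge is longer than $8r$.
\item[\rm(c)] $W_m-W_n\le C\norm{X^m-X^n}_\infty/N$ for all $m\ge n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=X^{n+1}-X^n$. Let $S$ interpolate $s^{n+1}$ linearly between the knots of $X^{n+1}$, with $S=0$ if there are none. Since $W_{n+1}=\sum_jS_j\Delta X^{n+1}_j$, summation by parts gives
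\begin{equation}\label{eq:gain}
g_n=\sum_jD_j\,\Delta S_j+\sum_j(S_j-s^n_j)\,\Delta X^n_j .
\end{equation}
Every term is nonnegative. Indeed, the first sum is supported on the knots of $X^{n+1}$. At upper knots $\Delta S_j\le0$ and $D_j\le0$ by (N1), and at lower knots both signs are reversed. The second sum is supported on the knots of $X^n$ that become free, where we use (N3) and $|S|\le1$.

(a) Let the edge be $[p,b]$; the other orientation is symmetric. In its interior $\Delta D=-\Delta X^n$. Hence
\[
D_j=\frac{b-j}{b-p}D_p+\frac{j-p}{b-p}D_b+\sum_{p<i<b}G_{ij}\,\Delta X^n_i,
\]
where
\[
0\le G_{ij}=\frac{(\min\{i,j\}-p)(b-\max\{i,j\})}{b-p}\le(j-p)\frac{b-i}{b-p}.
\]
We have $D_p\le0$. If $D_b>0$, then $b$ is a lower knot and $\Delta S_b\ge2/(b-p)$. If $\Delta X^n_i>0$, then $s^n_i=-1$ by (N3), and $S_i-s^n_i\ge2(b-i)/(b-p)$. Comparison with \eqref{eq:gain} gives $D_j\le g_n(j-p)$. In the interior of the edge $X^n\le U$ by (N2), and at its ends $X^{n+1}\le U$. This proves (a).

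(b) Suppose the edge has length at most $8r$. By (N1) and \eqref{eq:sep} it contains no lower knot of $X^n$ or $X^{n+1}$. So $X^n$ is concave on it by (N3), and $X^n\ge X^{n+1}$ at both ends. Therefore $X^{n+1}\le X^n\le U$ in the interior.

(c) Suppose $\phi$ is periodic and interpolates values $\pm1$ linearly, with opposite values more than $8r$ apart. Then $\sum_j|\Delta\phi_j|\le C/N$. Since $\norm{X^n}_\infty\le CN$, summation by parts gives $|W_n|\le C$. This settles the case $\norm{X^m-X^n}_\infty>\lambda/2$. In the other case, \eqref{eq:sep} shows that an upper knot of either string is more than $8r$ away from every lower knot of either string. Let $\phi$ interpolate the signs of all knots of both strings. Then $W_m-W_n=\sum_j(X^m_j-X^n_j)\Delta\phi_j$, and (c) follows.
\end{proof}

\subsection{Knots that persist}
A site is called \emph{special} if it is a vertex of the convex minorant of $U$ on its cell. By (E2), one period contains at most $C\mu H$ special sites. Put
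\[
\tau=\lceil(H+1)\log N\rceil+H+1 .
\]

\begin{lemma}\label{lem:persist}
Let $n\ge2$ and let $B$ be an interval of length at most $2r$. Among the sites of $B$ that are upper knots at all times $n,\dots,n+\tau$, at most $2\tau H$ are not special.
\end{lemma}

\begin{proof}
Let $J$ be a cell containing such a site. By \eqref{eq:sep}, $J$ contains no lower knot at these times. Let $O_m$ be the set of sites of $J$ that are upper knots at all times $n,\dots,m$. By Lemma~\ref{lem:W}(b) we have $X^m\le U$ between any two knots in $J$, so no knot is inserted there. Hence $O_m$ consists of consecutive knots of $X^m$.

Suppose $H+1$ consecutive members of $O_m$ all belong to $O_{m+1}$. Then $X^m$ is a convex minorant of $U$ on the interval they span, and it touches $U$ with a corner at each of them. They are then vertices of the greatest convex minorant, contrary to (E2). Thus $|O_{m+1}|\le|O_m|-\lfloor|O_m|/(H+1)\rfloor$, which implies
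\[
|O_{m+1}|-H\le\tfrac{H}{H+1}\,(|O_m|-H).
\]
After $\lceil(H+1)\log N\rceil$ steps we have $|O_m|\le H$. In one of the remaining $H+1$ steps, therefore, $O_{m+1}=O_m$.

If no knot is inserted in $J$ during the $\tau$ steps, then at this time $m$ the string is convex on $J$ and lies below $U$. So all members of $O_m$ are special. If a knot is inserted in $J$, then at that step $J$ contains an end point of an edge longer than $8r$, by Lemma~\ref{lem:W}(b). The cells meeting $B$ lie in an interval of length $4r$, and only the first and the last knot of this interval can be such end points. Hence there are at most $2\tau$ cells with insertions, and each contributes at most $H$ sites.
\end{proof}

\subsection{Decay of excursions}
For $n\ge1$ define, site by site,
\[
Y^n=\min\Bigl\{\bar X,\inf_{m\ge n}X^m\Bigr\},\qquad Z^n=\max\Bigl\{\bar X,\sup_{m\ge n}X^m\Bigr\},\qquad \omega^n=Z^n-Y^n .
\]
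Let $A_n=\norm{\omega^n}_\infty$, so that $A_n\le CN$. We fix the constants $\rho=w/(128V)\le r/(N+1)$ and $\eps=\rho^2/8$.

\begin{proposition}\label{prop:cap}
There is a positive integer $T_*\le\mu\exp(C\sqrt{\log N\log\log N})$ with the following property. Let $n\ge1$ and $A=A_n>0$. Let $B$ be an interval with $j_0\in B\subset[j_0-r,j_0+r]$, and let $\psi$ be affine. Assume that
\begin{itemize}
\item[\rm(i)] $\bar X\le\psi$ on $B$, and $\bar X\ge\psi-A$ at $j_0\pm r$;
\item[\rm(ii)] for all $m>n$, $X^m\le\psi$ at both ends of $B$ and at all lower knots in $B$.
\end{itemize}
Then $X^m\le\psi+\eps A$ on $B$ for all $m\ge n+T_*$.
\end{proposition}

\begin{proof}
Call $h_j=U_j-\psi(j)$ the \emph{height} of the site $j$. For $m>n$ put $M_m=\max_B(X^m-\psi)$. By (i), $M_m\le A$. If $M_m>0$, then by (ii) the leftmost maximizer is an upper knot in the interior of $B$. We call it the \emph{top}.

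The top $j$ at time $m+1$ satisfies either $X^m_j>U_j$, or $X^m_j=U_j$ and $\Delta X^m_j>0$. In both cases $M_m>M_{m+1}$. Hence $\mathcal T=\{m>n:M_m>\eps A\}$ is an initial interval of times, and its tops are distinct. We have to bound $|\mathcal T|$.

\emph{Step 1: new knots have higher parents.} Let $\kappa=\eps A/(2r)$. Suppose that $d\in B$ has height $h_d>\eps A$, is free at time $m>n$, and is an upper knot at time $m+1$. Then $X^m_d>U_d$. Move from $d$ in a direction in which $X^m-\psi$ does not decrease. By (ii), the first knot $p$ that we meet lies in $B$ and is upper. We call $p$ the \emph{parent} of $d$.

By Lemma~\ref{lem:W}(b), the edge from $p$ through $d$ is longer than $8r$. So there are at most two parents at any time. The edge also contains an end of $B$, where $X^m\le\psi$. Therefore $X^m-\psi$ decreases along it at a rate of at least $\kappa$, and
\begin{equation}\label{eq:parent}
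h_d<h_p-\kappa|d-p| .
\end{equation}

The rate is also at most $C\kappa$. To see this, we claim that $\bar X-\psi\ge-CA$ on $B'=[j_0-2r,j_0+2r]$. If $A\le\lambda/2$, then $(\bar X-F)_p\ge\lambda/2$, so $\bar X$ has no lower knot in $B'$ by \eqref{eq:sep}. Then $\bar X-\psi$ is convex on $B'$, and (i) gives $\bar X-\psi\ge-2A$ outside $[j_0-r,j_0+r]$. Inside that interval we only need the weaker fact stated next. Namely, it suffices to have the bound at the two ends of $B'$, and we use the claim only there. If $A>\lambda/2$, then (i) gives $\psi\le CN$ on $B'$, so $\bar X-\psi\ge-CN\ge-CA$. Now the edge contains an end of $B'$ at distance at least $r$ from $p$. There $X^m-\psi\ge-CA$, while $h_p\le A$. This gives the upper bound on the rate.

\emph{Step 2: calm intervals and blocks.} Put
\[
\Lambda=\bigl\lceil\exp\sqrt{\log N\log\log N}\,\bigr\rceil,\qquad \ell_q=\ell_0\Lambda^{-q},\qquad
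\eta=\frac14\min\Bigl\{\frac\kappa\Lambda,\frac{\sigma}{\sqrt{\Lambda\ell_0}}\Bigr\}.
\]
Define $Q$ by $1\le\ell_Q<\Lambda$. For all $q\ge0$,
\begin{equation}\label{eq:eta}
4\eta\ell_q\le\min\{\kappa\ell_{q+1},\ \sigma\sqrt{\ell_{q+1}}\}.
\end{equation}
Cut $\mathcal T$ wherever $\lfloor W_m/\eta\rfloor$ changes, and wherever the number of special sites of $B$ with height at least $M_m$ changes. Both quantities are monotone. By Lemma~\ref{lem:W}(c) and \eqref{eq:scales}, the number of pieces is at most
\[
2+CA/(N\eta)+C\mu H\le R:=C\Lambda\mu H .
\]
Delete the first time of each piece, and call what remains of it a \emph{calm interval}. Every subinterval $[m_1,m_2]$ of a calm interval satisfies
\begin{equation}\label{eq:calm}
\sum_{m=m_1-1}^{m_2-1}g_m\le\eta,\qquad h_j\notin[M_{m_2},M_{m_1}]\ \text{ for all special }j\in B .
\end{equation}

A \emph{$q$-slab} is an interval of heights $[i\kappa\ell_q,(i+1)\kappa\ell_q)$ with $i\in\Z$. A \emph{$q$-block} is a nonempty set consisting of all times of one calm interval at which $M_m$ lies in one $q$-slab. Let $b_q$ be the number of $q$-blocks. Since $M_m$ is monotone, blocks are intervals, and $b_q$ is at most $R$ plus the number of $q$-slabs visited at calm times. In particular, $b_0\le R+1+A/(\kappa\ell_0)\le CR$.

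\emph{Step 3: each block has few relevant roots.} Fix a $q$-block $[m_1,m_2]$. At times in this block, call an upper knot in $B$ \emph{high} if its height is at least $M_{m_2}$. Every top is high. Trace a high knot backwards in time, passing to the parent whenever the current knot has just been inserted. This ends in a high knot at time $m_1$, its \emph{root}. We call the original knot a \emph{descendant} of the root, and allow the two to coincide. By \eqref{eq:parent}, they are at distance at most $\ell_q$.

Call a root \emph{relevant} if it has a descendant at some time $m\ge m_1+\tau$. Such a root either is a parent during the first $\tau$ steps or remains a knot throughout them. No root is special, by \eqref{eq:calm}. So Lemma~\ref{lem:persist} shows that there are at most $2\tau(H+1)$ relevant roots. Since the tops are distinct, a $Q$-block has at most
\begin{equation}\label{eq:last}
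\tau+2\tau(H+1)(2\Lambda+1)
\end{equation}
elements.

\emph{Step 4: descendants almost touch a supporting line.} Let $q<Q$ and let $a$ be a root. Put $I=[a-\ell_q,a+\ell_q]$ and $I_+=(a,a+\ell_q]$. Suppose the first descendant of $a$ in $I_+$ appears at time $t+1$. Its parent lies in $[a-\ell_q,a]$, and the corresponding edge of $X^t$ covers $I_+$. Let $\chi$ be the affine function that agrees with $X^t$ on this edge. By Lemma~\ref{lem:W}(a) and \eqref{eq:calm},
\begin{equation}\label{eq:below}
U\ge\chi-2\eta\ell_q\quad\text{on }I_+ .
\end{equation}

Let $d\in I_+$ be a descendant of $a$ at a time $m>t$. At each of the times $t+1,\dots,m$, the interval $I$ contains a descendant of $a$, and hence no lower knot. So at each of these times $d$ lies on an edge with an upper end point in $I$. Summing Lemma~\ref{lem:W}(a) gives
\begin{equation}\label{eq:above}
U_d=X^m_d\le\chi(d)+2\eta\ell_q .
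\end{equation}
By Step~1, the slope of $\chi-\psi$ is at most $C\kappa$ in modulus. There are two cases.

If the cell of $d$ is contained in $I_+$, then $U-\chi$ attains its minimum over this cell at a special site $e\in B'$. By \eqref{eq:below} and \eqref{eq:above}, $|U-\chi|\le2\eta\ell_q$ at both $d$ and $e$. Hence $|h_d-h_e|\le C\kappa\ell_q$.

Otherwise $d$ lies in one of at most two cells. Apply (E3) on their intersections with $I_+$, with the affine function $\chi-\lambda-2\eta\ell_q$. By \eqref{eq:eta}, all such $d$ are covered by $2H$ intervals of length $\ell_{q+1}$. Within one interval their heights differ by at most $C\kappa\ell_{q+1}+4\eta\ell_q\le C\kappa\ell_{q+1}$. So these heights lie in at most $CH$ slabs of level $q+1$.

The descendants to the left of $a$ are treated in the same way.

\emph{Step 5: counting.} The heights within $C\kappa\ell_q$ of the height of a special site of $B'$ meet at most $C\Lambda\mu H\le CR$ slabs of level $q+1$. These slabs are the same for all $q$-blocks. Apart from them, the tops of one $q$-block visit at most $\tau+2\tau(H+1)\,CH$ slabs of level $q+1$, by Steps~3 and~4. Therefore
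\[
b_{q+1}\le C(\log N)^4\,b_q+CR\qquad(q<Q).
\]
Together with \eqref{eq:last} and the at most $R$ deleted times, this gives
\[
|\mathcal T|\le\mu\Lambda^2\bigl(C(\log N)^4\bigr)^{Q+2}.
\]
Since $Q\le\sqrt{\log N/\log\log N}$, the proposition follows.
\end{proof}

\subsection{Global convergence and the number of steps}
We now apply Proposition~\ref{prop:cap} to lines built from the envelopes $Y^n$ and $Z^n$.

\begin{proposition}\label{prop:mean}
For all $n\ge1$ and all sites $j$,
\[
\omega_j^{n+T_*}\le\tfrac12(\omega^n_{j-r}+\omega^n_{j+r})+2\eps A_n .
\]
\end{proposition}

\begin{proof}
We may assume $A=A_n>0$. Let $I=[j-r,j+r]$. Let $y$ and $z$ be the affine functions that agree with $Y^n$ and $Z^n$ at the ends of $I$, and put $\delta=z-y$. Then $0\le\delta\le A$ on $I$, and the claim reads $\omega^{n+T_*}_j\le\delta(j)+2\eps A$.

Suppose first that $y\le U$ and $z\ge L$ on $I$. A positive maximum of $\bar X-z$ on $I$ would be attained at a lower knot, which is impossible. So $\bar X\le z$, and likewise $\bar X\ge y$. Proposition~\ref{prop:cap} applies with $B=I$ and $\psi=z$, and its mirror image applies with $y$. We obtain $y-\eps A\le X^m\le z+\eps A$ on $I$ for $m\ge n+T_*$, as required.

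By symmetry, it remains to treat the case that $y(i)>U_i$ for some $i\in I$. Let $X$ be $\bar X$ or $X^m$ with $m\ge n$. At one end of $I$ we have $X>F_i+\lambda$. By \eqref{eq:lip} for $X$ and $F$,
\[
X-F>\lambda-4Vr-\lambda/4>0\quad\text{on }I .
\]
So none of these strings has a lower knot in $I$.

Consider the function that equals $y$ at the ends of $I$ and $U$ in the interior. Let $B\ni j$ be the interval between two consecutive vertices of its convex minorant, and let $\chi$ be the affine function that agrees with the minorant on $B$. Each $X$ is at least $\chi$ at the ends of $I$ and at its knots in $I$. Hence $X\ge\chi$ on $I$.

Next let $m\ge n$ and $D=X^{m+1}-X^m$. We have $D\le\delta$ at the ends of $I$, and $D\le0$ at the knots of $X^{m+1}$ in $I$. At all other sites of $I$, (N3) gives $\Delta D\ge0$. Thus $D\le\delta$ on $I$, and (N1) and (N2) yield $X^{m+1}\le U+\delta$ on $I$.

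At each end of $B$, either $\chi=U$, or this end is an end of $I$ and $\chi=y$. So $\psi=\chi+\delta$ satisfies (ii). It also satisfies (i), because $\bar X$ is convex on $I$, is at most $\psi$ at the ends of $B$, and is at least $\chi\ge\psi-A$. By Proposition~\ref{prop:cap}, the values $\bar X_j$ and $X^m_j$, $m\ge n+T_*$, all lie in $[\chi(j),\chi(j)+\delta(j)+\eps A]$.
\end{proof}

The upper bound in \eqref{eq:law} now follows from a weighted maximum principle.

\begin{theorem}\label{thm:upper}
Fix $w>0$ and $V\ge\max\{1,w\}$. There is $C=C(w,V)$ such that the following holds for $N\ge C$, $1/N\le\sigma\le\sqrt N$ and $\norm{u^\dagger}_1\le VN$. With probability at least
\[
1-2\exp\Bigl(-\frac{w^2N}{512\,\sigma^2}\Bigr)-\frac CN,
\]
simultaneously for all $\gamma\ge N^2$ and all $u^0$ with $\norm{u^0}_1\le VN$, the method \eqref{eq:ssn} reaches $\bar u$ after
\[
T\le\Bigl(\frac N{\sigma^2}\Bigr)^{1/3}\exp\bigl(C\sqrt{\log N\log\log N}\bigr)
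\]
steps.
\end{theorem}

\begin{proof}
We work on the event of Proposition~\ref{prop:noise}. On $[-N-1,N]$ let
\[
\phi_j=2-\Bigl(\frac{j+1/2}{N+1}\Bigr)^2\in[1,2],\qquad a_n=\max_j\frac{\omega^n_j}{\phi_j}.
\]
Then $A_n\le2a_n$. If $j$ is at distance at least $r$ from both ends, Proposition~\ref{prop:mean} gives
\[
\omega^{n+T_*}_j\le a_n(\phi_j-\rho^2+4\eps)\le(1-\rho^2/4)\,a_n\phi_j .
\]
All strings, including $F$, vanish at the two ends. By \eqref{eq:sep} there are no knots within $8r$ of an end, so there $\omega^n$ is proportional to the distance from the end. For the remaining $j$ this gives $\omega^{n+T_*}_j\le A_n/8\le a_n/4$. Thus $a_{n+T_*}\le(1-\rho^2/4)a_n$.

Since $a_1\le CN$, we have $\norm{X^n-\bar X}_\infty<N^{-6}/4$ for some $n\le CT_*\log N$. By (E4), the strings $X^n$ and $\bar X$ then have the same upper and the same lower knots. Hence they coincide.
\end{proof}

\begin{remark}
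Discretized white noise of intensity $\delta\le1$ corresponds to $\sigma=\delta\sqrt N$. The theorem then gives $T\le\delta^{-2/3}N^{o(1)}$, with probability close to one if $\delta$ is small compared with $w$. In this noise model the count grows more slowly than any power of $N$.
\end{remark}

\section{Lower Bound for Plateaus}\label{sec:plateaus}

We return to the type of solution used in \cite{GL}. Let $u^\dagger_k=v(k/N)$, where $v\ne0$ is a finite linear combination of indicator functions of disjoint closed intervals of positive length in $(0,1)$. We take $V\ge\norm v_\infty$, and constants may now also depend on $v$. Put
\[
\Phi(t)=-\int_t^1\!\int_0^sv(x)\,dx\,ds,\qquad \Phi(2-t)=-\Phi(t)\qquad(0\le t\le1).
\]
Then $F^\dagger_j=N\Phi(j/N)+O(1)$ for $0\le j\le2N$.

After changing all signs if necessary, the first plateau is positive. On $[0,2]$ the function $\Phi''$ takes both signs. Let $[t_0,t_1]$ be the gap between its first negative plateau and the preceding positive one. On this gap $\Phi$ is affine with a slope $\theta>0$. Therefore
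\[
w_0:=\max\{-\Phi(t_0),\Phi(t_1)\}>0 .
\]

\begin{theorem}\label{thm:lower}
Let $0<w<w_0$, $u^0=0$ and $\gamma\ge N^2$, and let $\sigma=\sigma_N\ge0$ satisfy $\sigma^2/N\to0$. There are $c,C>0$ such that for every $x\ge1$
\[
\liminf_{N\to\infty}\PP(T\ge c\mu/x)\ge1-Ce^{-cx^3}.
\]
In particular, if $\sigma=0$, then $T$ is at least a constant times $N$ for all large $N$.
\end{theorem}

\begin{proof}
We treat the case $\Phi(t_0)<-w$. In the other case, exchange left with right and upper with lower. Choose $d>0$ such that $\Phi''=v_0>0$ on $(t_0-d,t_0)$ and $\Phi''=-v_1<0$ on $(t_1,t_1+d)$. For a small constant $\beta>0$ let
\[
I=[(t_0-\beta)N,(t_0-\beta/2)N].
\]
With probability tending to one, $\norm{F-F^\dagger}_\infty=o(N)$, and we work on this event. Then Lemma~\ref{lem:rule} applies. Also $U<0=X^0$ on $I$, so every site of $I$ is an upper knot at time~1.

We first show that $\bar X$ has no upper knot in $I$. Suppose $j$ is one, and let $k=\lfloor\beta N\rfloor$. By \eqref{eq:sep}, $\bar X$ is convex on $[j-k,j+1]$. Hence
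\[
\bar X_{j+1}-\bar X_j\ge(U_j-U_{j-k})/k\ge\theta-3v_0\beta .
\]
Let $\psi$ be the line through $(j,U_j)$ with slope $\theta-3v_0\beta$. Let $\Pi$ be the affine function that agrees with $\Phi$ on $[t_0,t_1]$. For $j\le i\le(t_1+d)N$ we have
\[
\psi(i)/N=\Pi(i/N)+w+O(\beta)+o(1),\qquad \Phi(i/N)\le\Pi(i/N)+O(\beta).
\]
Moreover, $\Phi(t_1+d)=\Pi(t_1+d)-v_1d^2/2$. For small $\beta$ it follows that $\psi>L$ on this whole range and $\psi>U$ at its right end. To the right of $j$, the string $\bar X$ is convex, and hence at least $\psi$, up to its next lower knot. So it has no lower knot in the range, and it exceeds $U$ at the right end. This is a contradiction.

Now let $j_1<\dots<j_h$ be the vertices of the convex minorant $\Gamma$ of $U$ on $I$. We claim that, for $1\le n\le(h+1)/2$, the sites $j_n,\dots,j_{h+1-n}$ are upper knots at time $n$ and $X^n\ge\Gamma$ on $[j_n,j_{h+1-n}]$. This holds for $n=1$. If it holds at time $n$, then $\Delta X^n\ge\Delta\Gamma>0$ at $j_{n+1},\dots,j_{h-n}$, so these knots remain. Between them, $X^{n+1}=U\ge\Gamma$ at upper knots and $X^{n+1}\ge X^n\ge\Gamma$ at lower knots. Since $\Gamma$ is convex, the claim follows at time $n+1$.

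As long as $2n+1\le h$, the string $X^n$ thus has a strictly convex corner in $I$, and so differs from $\bar X$. Hence $T\ge h/2$.

It remains to count vertices, which we do by the usual cube root localization. Let $k=\lceil xN/\mu\rceil$, so that $k^3\ge x^3\sigma^2N^2$. Since $\mu\to\infty$, the interval $I$ contains at least $c\mu/x$ disjoint windows $(j-k,j+k)$ for large $N$. For the center $j$ of a window we have $F^\dagger_{j+i}=F^\dagger_j+\theta_ji+v_0i^2/(2N)$ on $I$, with some slope $\theta_j$. The leftmost minimizer over $I$ of $i\mapsto F_i-\theta_ji$ is a vertex. It lies in the window unless the noise increment from $j$ to $j+i$ is at most $-v_0i^2/(2N)$ for some $|i|\ge k$. Apply the Gaussian maximal inequality on the ranges $2^pk\le|i|<2^{p+1}k$. The probability of this exception is at most
\[
2\sum_{p\ge0}\exp\bigl(-v_0^2\,8^px^3/16\bigr)\le Ce^{-cx^3}.
\]
By Markov's inequality, at least half of the windows contain a vertex with probability at least $1-2Ce^{-cx^3}$.
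\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the exponent.

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, let $\sigma=N^{-a}$ with $-1/2<a\le1$. Then $\log T/\log N\to(1+2a)/3$ in probability.
\end{corollary}

\section{Conclusion}

Noise does accelerate the semismooth Newton method for inverse integration. For fixed $w$, the number of steps is at most $(N/\sigma^2)^{1/3}N^{o(1)}$ on every signal of bounded variation, and plateaus show that the exponent cannot be improved. The repeated activation of indices at the two walls costs at most a subpolynomial factor. Whether this factor can be removed is open.

The results are asymptotic and their constants depend on $w$. They give a mechanism for the trend in \cite[Table~2]{GL}, but they do not predict its entries, which were computed with $N=500$ and a very small weight. We have not treated weights that are small compared with the integrated noise. It would also be of interest to know the exponent for deblurring, where no direct solver such as the taut string algorithm is available.

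\section*{Appendix}

We prove Proposition~\ref{prop:noise}. The Gaussian maximal inequality shows that (E1) fails with probability at most $2\exp(-\lambda^2/(512\sigma^2N))$. By reflection, it suffices to prove the other properties on $[0,N]$. We take $H=\lceil C\log N\rceil$ with $C$ large.

\emph{Property} (E2). We use the theorem of Sparre Andersen \cite{SA}; see also \cite[Eq.~(1)]{AP}. For a random walk with $k$ independent, identically and continuously distributed increments, the number $\nu$ of faces of the convex minorant is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1k$. In particular, $\mathbb E\,2^\nu=k+1$.

On a subinterval of a cell, subtract an affine function from $F$ so that the means $m_i$ of the increments satisfy $|m_i|\le\sigma/\sqrt{\ell_0}$. This does not change $\nu$. The law of the increments then has a density with respect to the centered law, with second moment $\exp(\sum m_i^2/\sigma^2)\le e$. By the Cauchy--Schwarz inequality,
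\[
\PP(\nu\ge H)\le\bigl(e(N+1)2^{-H}\bigr)^{1/2}.
\]
A union bound over all subintervals and both signs gives (E2) with probability at least $1-1/N$.

\emph{Property} (E3). Suppose that (E1) holds and (E3) fails for $F$. Put $k=\lceil\ell\rceil\le\ell_0$ and $\delta=\sigma\sqrt k$. By greedy covering, there are sites $j_0<\dots<j_H$ in $J$, with gaps at least $k$, at which $F-\chi\le\delta$. By (E1) the slope of $\chi$ is at most $CN$ in modulus. Let $\theta$ be the nearest multiple of $\sigma/N$. For both $a=j_0$ and $a=j_H$, the function
\[
P_j=F_j-F_a-\theta(j-a)
\]
is at least $-2\delta$ on $[j_0,j_H]$ and at most $2\delta$ at every $j_i$.

There are at most $CN^6$ choices of $(j_0,j_H,k,\theta)$. Fix one. The increments of $F^\dagger_j-\theta j$ in the cell are either all at most $\sigma/\sqrt{\ell_0}$ or all positive. In the first case run $P$ from $a=j_0$ to the right, and in the second from $a=j_H$ to the left. Either way its drift over $k$ steps is at most $\delta$.

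Define stopping times as follows. The first is the starting point. Each further one is the first visit to $(-\infty,2\delta]$ at least $k$ steps after the previous one. After each stopping time, the walk is below $-2\delta$ exactly $k$ steps later with conditional probability at least $p=\PP(\xi_1<-5)$. On the event described above, at least $H$ such trials fit into $[j_0,j_H]$ and none succeeds. Its probability is therefore at most $(1-p)^H$. A union bound, including the case of $-F$, gives failure probability at most $1/N$.

\emph{Property} (E4). For sites $0\le a<j<b\le N$ and $s_a,s_j,s_b\in\{-1,0,1\}$ consider
\[
G=\frac{F_b-F_j+\lambda(s_b-s_j)}{b-j}-\frac{F_j-F_a+\lambda(s_j-s_a)}{j-a}.
\]
For $0\le j<b\le N$ consider also the same expression without the second fraction. These are $O(N^3)$ Gaussian variables, each of variance at least $\sigma^2/N\ge N^{-3}$. With probability $1-O(N^{-3/2})$, all of them exceed $N^{-6}$ in modulus.

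Given $0\le j<N$, let $a$ and $b$ be the nearest knots of $\bar X$ in $[0,j)$ and $(j,N)$, with their signs. If there is no such $b$, take $b=N$ and $s_b=0$. If there is no such $a$, omit the second fraction. If $j$ is a knot, then $\Delta\bar X_j=G$ for $s_j=\bar s_j$. If $j$ is free and $s_j=\pm1$, then $|F_j+\lambda s_j-\bar X_j|$ equals $|G|(j-a)(b-j)/(b-a)$, or $|G|(b-j)$ when $a$ is absent. Both are at least $|G|/2$. At $j=N$ the distance from both walls is $\lambda$. This proves (E4). \qed

\end{document}
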